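# Second-order characterizations of quadratic growth and of the error bound at non-isolated minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the maximum of finitely many $C^2$ functions, and let $S$ be a closed set of stationary points on which $f$ is constant. Bonnans and Ioffe showed that quadratic growth off $S$ implies a second-order inequality involving the contingent cones of $S$. We determine what must be added to this inequality to obtain quadratic growth, and what must be added to obtain minimality together with the subdifferential error bound. No structure of $S$, transversality or constraint qualification is assumed. The error bound is determined by the contingent cones of $S$ and the derivatives up to order two at points of $S$. Quadratic growth has no such pointwise characterization, even with derivatives of all orders. For nonlinear programs with linearly independent active gradients, the additional condition for the error bound is a finite linear test on limiting ratios of slacks and multipliers. Strict complementarity is not needed.

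**Keywords** Optimality conditions, non-isolated minima, quadratic growth, error bound, contingent cone, epi-convergence.

## 1 Introduction

Much of the local theory of a problem with cost $f$, optimal value $0$ and solution set $S$ rests on one of the estimates

$$f(x)\ge \beta\, \mathrm{dist}^2(x,S), \tag{1.1}$$

$$\mathrm{dist}(x,S)\le \kappa\, \mathrm{dist}(0,\partial f(x)). \tag{1.2}$$

The first drives sensitivity analysis [3]. The second is stronger and gives linear convergence of first-order methods [6], [13]. At an isolated minimum of a maximum of $C^2$ functions, both are equivalent to the classical second-order sufficient condition [4].

Bonnans and Ioffe [1] asked what replaces this condition when $S$ is not discrete. They proved that (1.1) makes the second-order form of the Lagrangian dominate the squared distance to the contingent cone of $S$. Their converse statements need transversality and either an auxiliary projection onto $S$ or a special structure of $S$ with a stronger inequality. They traced the difficulty to critical directions nearly tangent to $S$.

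Later work treats convex programs [2], problems with uniformly approximated critical cones [3, §3.5], and conditions along normal directions or for general constraint sets [14], [18]. For a single $C^2$ function, (1.1) and (1.2) are both equivalent to the Morse–Bott property [15]. There are results for nonsmooth problems under partial smoothness with nondegeneracy [19], and under constant rank or symmetry [11]. In general the two estimates differ [5], [11]. We know of no earlier necessary and sufficient second-order criterion for (1.2) that covers nonconvex programs with arbitrary solution sets and degenerate constraints.

This article provides such a criterion, and one for (1.1). We rescale $f$ around points that move along $S$, and call the limits *limiting models*. For a maximum of $C^2$ functions and any closed set $S$ of stationary points at level $0$, we prove the following.

- Estimate (1.1) holds if and only if the necessary condition of [1] holds, the limiting models have uniform quadratic growth, and the rescaled solution set reaches every connected component of their zero sets (Theorem 1).
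- Minimality together with (1.2) holds if and only if the necessary condition of [1] holds and the limiting models are nonnegative and satisfy a uniform Polyak–Łojasiewicz inequality (Theorem 2). This criterion sees the geometry of $S$ only through its contingent cones.
- No pointwise criterion of this kind exists for (1.1) (Theorem 3).

If the active constraint gradients of a nonlinear program are linearly independent, the limiting models are quadratic programs with a common Hessian. The condition on the models in Theorem 2 then becomes a finite linear test on slacks and multipliers (Theorem 4). This is an analogue of the Morse–Bott condition without strict complementarity. It also applies to $C^2$ functions on polyhedra.

The proofs rest on a continuation principle. A point at which growth fails is followed down through the scales until it reaches $S$. A category argument then produces a single point of $S$ at which the necessary condition is violated. The tools are classical: blow-ups and an induction on degeneracy as in geometric measure theory, Osgood's theorem on points of uniform convergence, and Łojasiewicz's retraction by descent.

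Section 2 states the results for maximum functions and Section 3 proves them. Section 4 expresses Theorem 2 through the Lagrangian. Section 5 treats constraints.

## 2 The main results. Statements and discussions

### 2.1 Notation and terminology

Fix $f:\mathbb R^q\to\mathbb R\cup\{+\infty\}$, a closed set $S$ and a point $\bar x\in S$. Write $d(x)=\mathrm{dist}(x,S)$. For $u\in S$ and $t>0$ put

$$f_{u,t}(h)=t^{-2}f(u+th),\qquad S_{u,t}=t^{-1}(S-u).$$

The contingent cone is $T_S(u)=\limsup_{t\downarrow0}S_{u,t}$. **Throughout the paper we assume**, near $\bar x$, that:

(H1) $f$ is lower semicontinuous and $\rho$-weakly convex, that is, $f+\frac\rho2\|\cdot\|^2$ is convex, for some $\rho>0$;

(H2) $f(u)=0$ and $0\in\partial f(u)$ for all $u\in S$;

(H3) for each $u\in S$, the functions $f_{u,t}$ epi-converge as $t\downarrow 0$ to a function $\Phi_u$.

Points of $S$ are not assumed to be minimizers. All statements are local, so we may set $f=+\infty$ outside a closed ball around $\bar x$ and intersect $S$ with a smaller one. Then (H1)–(H3) hold globally.

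The main example is that of [1]:

$$f(x)=\max_{1\le i\le m}f_i(x),\qquad f_i\in C^2. \tag{2.1}$$

Let $\mathcal L(\lambda,x)=\sum\lambda_if_i(x)$. Let $\Omega(u)$ be the set of probability vectors $\lambda$ supported on the indices active at $u$ and satisfying $\mathcal L_x(\lambda,u)=0$. Let $C(u)$ be the cone of vectors $h$ with $\nabla f_i(u)h\le0$ for all active $i$. Then (H1) holds, and (H2) implies (H3) with

$$\Phi_u(h)=\tfrac12\max_{\lambda\in\Omega(u)}\mathcal L_{xx}(\lambda,u)(h,h)\quad\text{for } h\in C(u),$$

and $\Phi_u=+\infty$ off $C(u)$ [17, Theorem 13.14 and Example 13.16].

**Definition 1** A *limiting pair* $(F,\Sigma)$ is a limit of $(f_{u_n,t_n},S_{u_n,t_n})$, where $u_n\in S$, $u_n\to\bar x$ and $t_n\downarrow0$. Functions converge in the epigraphical sense and sets in the sense of Painlevé–Kuratowski. We call $F$ a *limiting model* and write $Z(F)=\{h:F(h)\le0\}$.

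For (2.1), Taylor's formula shows that the limiting models depend only on the values, gradients and Hessians of the $f_i$ at points of $S$.

**Definition 2** Attach to a problem with smooth data the set of triples formed by a point $u\in S$, the values and derivatives of the data at $u$, and the cone $T_S(u)$. A criterion at $\bar x$ is *pointwise* if, whenever it holds for one problem, it holds for every problem with a smaller set of triples that still contains the triple at $\bar x$.

Any condition that imposes a relation on each triple separately, with uniform constants, is pointwise.

### 2.2 The basic properties

We want to characterize two properties.

**(QGC)** There is a $\beta>0$ such that $f(x)\ge\beta d(x)^2$ near $\bar x$.

**(EB)** There is a $\kappa>0$ such that $f(x)\ge0$ and $d(x)\le\kappa\,\mathrm{dist}(0,\partial f(x))$ near $\bar x$.

When $S$ is the local solution set, (EB) is the Kurdyka–Łojasiewicz property with exponent $1/2$; see [12]. The necessary condition of [1, Theorem 3] reads as follows.

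**(SON)** There is a $\beta>0$ such that $\Phi_u(h)\ge\beta\,\mathrm{dist}^2(h,T_S(u))$ for all $h$ and all $u\in S$ near $\bar x$.

The remaining conditions concern the limits.

**(UG)** There is a $\beta>0$ such that $F(h)\ge\beta\,\mathrm{dist}^2(h,Z(F))$ for every limiting model $F$ and every $h$.

**(CC)** For every limiting pair $(F,\Sigma)$, each connected component of $Z(F)$ meets $\Sigma$.

**(PL)** There is a $\kappa>0$ such that every limiting model $F$ is nonnegative and satisfies $F(h)\le\kappa\|v\|^2$ whenever $v\in\partial F(h)$.

Conditions (UG) and (PL) do not involve $\Sigma$.

### 2.3 The theorems

**Theorem 1** *Under* (H1)–(H3),
$$\mathrm{(QGC)}\iff \mathrm{(SON)}\ \&\ \mathrm{(UG)}\ \&\ \mathrm{(CC)}.$$

**Theorem 2** *Under* (H1)–(H3),
$$\mathrm{(EB)}\iff \mathrm{(SON)}\ \&\ \mathrm{(PL)}.$$
*For maximum functions* (2.1) *this criterion is pointwise, and it uses derivatives of order at most two.*

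**Theorem 3** *No pointwise criterion is equivalent to* (QGC) *for maxima of three $C^\infty$ functions on $\mathbb R^3$. The same is true for the minimization of a $C^\infty$ function on $\mathbb R\times\mathbb R^2_+$.*

### 2.4 Comments and Corollaries

**2.4.1** The limits along $S$ describe the near-tangent directions discussed in [1]. A sequence $x_n\to\bar x$ with $d(x_n)=o(\|x_n-\bar x\|)$ is invisible to $\Phi_{\bar x}$. It becomes visible when $f$ is rescaled by $d(x_n)$ around a nearest point of $S$.

It is elementary that (QGC) means $\Sigma=Z(F)$ for all limiting pairs. The content of Theorem 1 is that, under (SON) and (UG), one point of $\Sigma$ in each component forces this equality. Under (PL) there is only one component, and it contains $0\in\Sigma$.

**2.4.2** Two known cases follow at once. If $\bar x$ is isolated in $S$, the only limiting model is $\Phi_{\bar x}$. Euler's identity $v\cdot h=2\Phi_{\bar x}(h)$ for $v\in\partial\Phi_{\bar x}(h)$ shows that (SON) implies (PL). If $f$ is $C^2$, the only limiting model is $\frac12\nabla^2f(\bar x)(h,h)$, and again (SON) implies (PL). In both cases (SON), (QGC) and (EB) are equivalent; compare [4] and [15].

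**2.4.3** In [1, §2.4.3] it is asked whether hypothesis (iii) of Theorem 2 of that paper can be replaced by the necessary condition, keeping the assumptions of a nice solution set and transversality. It cannot. Take

$$f(\xi,\eta)=\max\{\eta(\eta-\xi^2),\,-\eta(\eta-\xi^2),\,\eta^4,\,\xi-1,\,-\xi-1\}.$$

The solution set $S=[-1,1]\times\{0\}$ is convex. The first three functions vanish on $S$, and the zero sets of the last two are transversal to $S$. At $u\ne0$ we have $C(u)=T_S(u)$ and $\Phi_u\ge0$, while $\Phi_0(h)=h_\eta^2$. So (SON) holds on all of $S$. But $f(\xi,\xi^2)=\xi^8$ and $d(\xi,\xi^2)^2=\xi^4$ for small $\xi$, so (QGC) fails.

**2.4.4** None of the three conditions of Theorem 1 follows from the other two. Only (SON) fails for $f(x)=x^4$ with $S=\{0\}$. Only (CC) fails for the function $\varphi_1$ of §3.5. Only (UG) fails for the example of §5.3 with $k=4$.

## 3 Proofs of the Theorems

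### 3.1 Limiting pairs

We use the following facts from [17, Chapters 4, 7 and 12].

- The closed sets containing $0$ form a compact metrizable space. Their convergence is equivalent to locally uniform convergence of the distance functions.
- The lower semicontinuous functions with $F(0)\le 0$ form a compact metrizable space under epi-convergence.
- $F_n\to F$ means that $\liminf F_n(h_n)\ge F(h)$ whenever $h_n\to h$, and that each $h$ has a *recovery sequence* $h_n\to h$ with $F_n(h_n)\to F(h)$.
- (Attouch's theorem) If proper lower semicontinuous $\rho$-weakly convex functions $F_n$ converge to a proper $F$, then the graphs of $\partial F_n$ converge to the graph of $\partial F$.

A $\rho$-weakly convex function satisfies

$$F(z)\ge F(h)+v\cdot(z-h)-\tfrac\rho2\|z-h\|^2\qquad\text{for } v\in\partial F(h). \tag{3.1}$$

Let $\gamma\ge0$ be a Lipschitz function near $\bar x$. Denote by $\mathcal B(\gamma)$ the set of limiting pairs generated by sequences with $\gamma(u_n)/t_n\to\infty$. Thus $\mathcal B(1)$ is the set of all limiting pairs. Other choices of $\gamma$ are needed only in Section 5.

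**Lemma 1** *The set $\mathcal B(\gamma)$ is compact. If $(F,\Sigma)\in\mathcal B(\gamma)$, then $F$ is proper and $\rho$-weakly convex, $0\in\Sigma$, and $F=0$ on $\Sigma$. For $z\in\Sigma$ and $r>0$, the pair $\big(r^{-2}F(z+r\,\cdot),\,r^{-1}(\Sigma-z)\big)$ also belongs to $\mathcal B(\gamma)$.*

**Proof** A diagonal argument shows that $\mathcal B(\gamma)$ is closed. By (H2) and (3.1), $f_{u,t}\ge-\frac\rho2\mathrm{dist}^2(\cdot,S_{u,t})$. Hence $F\ge-\frac\rho2\mathrm{dist}^2(\cdot,\Sigma)$. Also $F\le0$ on $\Sigma$, because $f_{u,t}$ vanishes on $S_{u,t}$. Weak convexity is preserved by epi-limits. For the last assertion, take $z_n\in S_{u_n,t_n}$ tending to $z$, and replace $(u_n,t_n)$ by $(u_n+t_nz_n,\,rt_n)$. □

We shall often *blow up* a sequence $x_n\to\bar x$ with $x_n\notin S$. This means taking a nearest point $u_n\in S$, setting $t_n=d(x_n)$ and $h_n=(x_n-u_n)/t_n$, and passing to a subsequence. The result is a limiting pair $(F,\Sigma)$ and a point $h=\lim h_n$ with

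$$\mathrm{dist}(h,\Sigma)=1,\qquad F(h)\le\liminf f(x_n)/d(x_n)^2. \tag{3.2}$$

**Lemma 2**

(a) (QGC) *implies* (SON). *It also implies $F\ge\beta\,\mathrm{dist}^2(\cdot,\Sigma)$, and hence $Z(F)=\Sigma$, for all limiting pairs.*

(b) *If $Z(F)=\Sigma$ for all limiting pairs, then* (QGC) *holds.*

(c) (EB) *implies* (QGC).

(d) *If* (QGC) *holds and every stationary point of a limiting model $F$ lies in $Z(F)$, then* (EB) *holds.*

**Proof** (a) Pass to the limit in $f_{u,t}(h)\ge\beta\,\mathrm{dist}^2(h,S_{u,t})$ along recovery sequences. For (SON), keep $u$ fixed and note that every limit of the sets $S_{u,t}$ lies in $T_S(u)$.

(b) Otherwise there are $x_n\to\bar x$ outside $S$ with $f(x_n)\le d(x_n)^2/n$. Then (3.2) gives a point of $Z(F)\setminus\Sigma$.

(c) This argument is standard; see [7]. Let $x\notin S$ be close to $\bar x$ with $f(x)<\infty$, and let $\sigma>2f(x)/d(x)$. Ekeland's principle gives a point $y$ with $\|y-x\|\le d(x)/2$ and $\mathrm{dist}(0,\partial f(y))\le\sigma$. So $d(x)/2\le d(y)\le\kappa\sigma$. It follows that $f(x)\ge d(x)^2/(4\kappa)$.

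(d) Otherwise there are $x_n\to\bar x$ and $v_n\in\partial f(x_n)$ with $\|v_n\|<d(x_n)/n$. Blow up this sequence. Since $v_n/t_n\in\partial f_{u_n,t_n}(h_n)$ tends to zero, $0\in\partial F(h)$. Hence $h\in Z(F)=\Sigma$, contrary to (3.2). □

### 3.2 The continuation principle

Call a point $x$ *$\varepsilon$-flat* if $x\notin S$ and $f(x)\le\varepsilon d(x)^2$.

**Proposition 1** *Let $O$ be an open set such that the inequality of* (SON) *holds on $S\cap O$ with constant $\beta$. Let $\varepsilon>0$, $C\ge1$ and $0<\eta<\min(\varepsilon,\beta)/(16C^2)$. Suppose that for every $\varepsilon$-flat point $x\in O$ there are*

(i) *an $\varepsilon$-flat point $x'$ with $\|x'-x\|\le Cd(x)$ and $d(x')\le d(x)/2$;*

(ii) *an $\eta$-flat point $x''$ with $\|x''-x\|\le d(x)/2$.*

*Then no point of $S\cap O$ is a limit of $\varepsilon$-flat points.*

**Proof** Let $B$ be the set of points of $S\cap O$ that are limits of $\varepsilon$-flat points, and suppose $B\neq\emptyset$. It is closed in $O$, so it is a Baire space.

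*Step 1: a point of uniform convergence.* Let $\mathrm{dist}_e$ be a metric for epi-convergence. For fixed $t$, the map $u\mapsto f_{u,t}$ is continuous on $S$. Hence the sets

$$B_{jk}=\{u\in B:\ \mathrm{dist}_e(f_{u,s},f_{u,t})\le1/j\ \text{ for all } s,t\in(0,1/k]\}$$

are closed in $B$. By (H3), for each $j$ they cover $B$. Baire's theorem gives a point $\bar u\in B$ which, for each $j$, is interior to some $B_{jk}$ relative to $B$.

For this $k$, compare $f_{u,t}$ successively with $f_{u,1/k}$, $f_{\bar u,1/k}$ and $\Phi_{\bar u}$. We get $\mathrm{dist}_e(f_{u,t},\Phi_{\bar u})\le3/j$ for $u\in B$ near $\bar u$ and $t\le1/k$. Therefore

$$f_{u,t}\to\Phi_{\bar u}\quad\text{and}\quad\Phi_u\to\Phi_{\bar u}\qquad\text{as } u\to\bar u \text{ in } B \text{ and } t\downarrow0. \tag{3.3}$$

*Step 2: flat points are close to $B$.* Let $x$ be $\varepsilon$-flat and close to $\bar u$. Iterating (i) gives a sequence of $\varepsilon$-flat points that stays within $2Cd(x)$ of $x$, hence in $O$. It converges to a point of $B$. Thus

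$$\mathrm{dist}(x,B)\le2Cd(x)\qquad\text{for all $\varepsilon$-flat $x$ near }\bar u. \tag{3.4}$$

*Step 3: a segment that keeps away from $S$.* By (ii), there are $\eta$-flat points $x_n\to\bar u$. Let $u_n$ be a point of $B$ nearest to $x_n$. Put $r_n=\|x_n-u_n\|$ and $e_n=(x_n-u_n)/r_n$. We may assume $e_n\to e$. Since $d(x_n)\le r_n$, we have $f_{u_n,r_n}(e_n)\le\eta$. By (3.3),

$$\Phi_{\bar u}(e)\le\eta. \tag{3.5}$$

We claim that, for large $n$,

$$d(u_n+te_n)>\frac t{4C}\qquad\text{for all } 0<t\le r_n. \tag{3.6}$$

At $t=r_n$ this follows from (3.4). If the claim fails, then by continuity there are, along a subsequence, numbers $t_n\in(0,r_n)$ with $d(u_n+t_ne_n)=t_n/(4C)$. By (3.3) and (3.5), there are $e_n'\to e$ such that the points $y_n=u_n+t_ne'_n$ satisfy

$$f(y_n)\le(\eta+o(1))t_n^2,\qquad d(y_n)=\Big(\frac1{4C}+o(1)\Big)t_n.$$

Since $16C^2\eta<\varepsilon$, the points $y_n$ are eventually $\varepsilon$-flat.

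On the other hand, $u_n$ is a nearest point of $B$ to every point of the segment $[u_n,x_n]$. So $\mathrm{dist}(y_n,B)=(1+o(1))t_n$. Now (3.4) gives $1\le1/2$, which proves the claim.

*Step 4: the contradiction.* For $h\in T_S(u_n)$ we have $d(u_n+th)=o(t)$ along some sequence $t\downarrow0$. So (3.6) gives $\mathrm{dist}(e_n,T_S(u_n))\ge1/(4C)$. By (3.3) and (3.5), there are $e_n''\to e$ with $\limsup\Phi_{u_n}(e''_n)\le\eta$. Applying (SON) at $u_n$ yields $\eta\ge\beta/(16C^2)$, contrary to the choice of $\eta$. □

### 3.3 Proof of Theorem 1

The conditions are necessary by Lemma 2(a). Their sufficiency follows from Lemma 2(b) and the next proposition with $\gamma\equiv1$.

**Proposition 2** *Assume* (SON), *and assume that* (UG) *and* (CC) *hold for the pairs in $\mathcal B(\gamma)$. Then $Z(F)=\Sigma$ for all these pairs.*

**Proof** Take one $\beta$ valid in both (SON) and (UG), and put $\varepsilon=\beta/16$. Consider the open sets

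$$O_\delta=\{x:\ \|x-\bar x\|<\delta,\ d(x)<\delta\gamma(x)\}.$$

Let $x_n\in O_{1/n}$ be any sequence of $\varepsilon$-flat points, and blow it up. Since $\gamma$ is Lipschitz, the resulting pair $(F,\Sigma)$ lies in $\mathcal B(\gamma)$. By (3.2) and (UG), there is a $z\in Z(F)$ with $\|z-h\|\le1/4$. In particular $\mathrm{dist}(z,\Sigma)\ge3/4$. By (CC), the component of $z$ in $Z(F)$ meets $\Sigma$. It therefore contains a point $z'$ with $\mathrm{dist}(z',\Sigma)=1/3$.

Take recovery sequences $z_n\to z$ and $z'_n\to z'$. Put $x''_n=u_n+t_nz_n$ and $x'_n=u_n+t_nz'_n$. Along the subsequence we have

$$f(x'_n)=o(t_n^2),\qquad d(x'_n)/t_n\to1/3,\qquad \|x'_n-x_n\|=O(t_n),$$

$$f(x''_n)=o(t_n^2),\qquad \|x''_n-x_n\|\le t_n/2\ \text{ for large } n.$$

The first line shows that (i) cannot fail in $O_{1/n}$ with $C=n$ for every $n$. So (i) holds in some $O_\delta$ with some $C\ge1$. Fix $\eta<\varepsilon/(16C^2)$. The second line shows in the same way that (ii) holds after decreasing $\delta$. We may also assume that (SON) holds on $S\cap O_\delta$. By Proposition 1, no point of $S\cap O_\delta$ is a limit of $\varepsilon$-flat points.

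Suppose now that some pair in $\mathcal B(\gamma)$ has a point in $Z(F)\setminus\Sigma$. A recovery sequence for this point gives $\varepsilon$-flat points $x_n\to\bar x$ with $d(x_n)=o(\gamma(x_n))$. For large $n$, the closed ball with centre $x_n$ and radius $2Cd(x_n)$ lies in $O_\delta$. Iterating (i) from $x_n$ produces $\varepsilon$-flat points converging to a point of $S$ in this ball. This is a contradiction. □

### 3.4 Proof of Theorem 2

**Lemma 3** *Let $F\ge0$ be lower semicontinuous and $\rho$-weakly convex, with $F(0)=0$. Suppose that $F(h)\le\kappa\|v\|^2$ whenever $v\in\partial F(h)$. Then $Z(F)$ is connected, and $F\ge\beta\,\mathrm{dist}^2(\cdot,Z(F))$ with $\beta>0$ depending only on $\rho$ and $\kappa$.*

**Proof** Put $\tau=1/(2\rho)$, and let $Th$ minimize $F+\|\cdot-h\|^2/(2\tau)$. The map $T$ is single-valued and Lipschitz, and

$$F(Th)+\frac{\|Th-h\|^2}{2\tau}\le F(h),\qquad \frac{h-Th}{\tau}\in\partial F(Th),\qquad F(Th)\le\frac{\|h\|^2}{2\tau}.$$

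The first two relations give $F(Th)\le\theta F(h)$ with $\theta=2\kappa/(2\kappa+\tau)<1$. Hence

$$\|T^{k+1}h-T^kh\|\le\big(2\tau\theta^kF(h)\big)^{1/2}.$$

Apply this estimate to $Th$ and use the third relation. It follows that $T^k$ converges locally uniformly to a continuous map $r:\mathbb R^q\to Z(F)$. This map is the identity on $Z(F)$, so $Z(F)=r(\mathbb R^q)$ is connected. Finally, $\|r(h)-h\|\le(2\tau F(h))^{1/2}/(1-\sqrt\theta)$. □

Assume (SON) and (PL). Lemma 3 gives (UG). It also gives (CC), since $0\in\Sigma\cap Z(F)$. So (QGC) holds by Theorem 1. By (PL), the stationary points of a limiting model are zeros. Lemma 2(d) now gives (EB).

Conversely, assume (EB). By Lemma 2(c) and (a), (SON) holds and the limiting models are nonnegative. Let $v\in\partial F(h)$. Attouch's theorem gives $h_n\to h$ and $v_n\to v$ with $v_n\in\partial f_{u_n,t_n}(h_n)$. By (EB), $\mathrm{dist}(h_n,S_{u_n,t_n})\le\kappa\|v_n\|$. Hence $\mathrm{dist}(h,\Sigma)\le\kappa\|v\|$. Applying (3.1) with $z$ a nearest point of $\Sigma$, we obtain

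$$F(h)\le(\kappa+\rho\kappa^2/2)\|v\|^2.$$

For (2.1), condition (SON) concerns each triple of Definition 2 separately. Removing triples can only remove limiting models. So the criterion is pointwise. □

### 3.5 Proof of Theorem 3

On $K=\{(\xi,y_1,y_2):y_1,y_2\ge0\}$ consider

$$\varphi_0=y_1y_2+(y_1+y_2-\xi^2)^2,\qquad \varphi_1=\varphi_0+\exp(-1/y_2^2),$$

where the exponential is extended by $0$ at $y_2=0$. Their solution sets on $K$ are

$$S_0=\{(\xi,\xi^2,0)\}\cup\{(\xi,0,\xi^2)\},\qquad S_1=\{(\xi,\xi^2,0)\}.$$

At each point of $S_1$, the two functions have the same derivatives of all orders. The two sets also have the same contingent cone there. Indeed, the two parabolas meet only at the origin, where both are tangent to the $\xi$-axis. So the triples of the second problem form a subset of those of the first.

The first problem satisfies (QGC). By symmetry assume $y_2\le y_1$. Then

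$$\mathrm{dist}^2(x,S_0)\le(y_1-\xi^2)^2+y_2^2\le2(y_1+y_2-\xi^2)^2+3y_2^2\le3\varphi_0(x).$$

The second does not satisfy (QGC) at $0$. The point $(\xi,0,\xi^2)$ is at distance at least $\xi^2$ from $S_1$, and $\varphi_1$ takes the value $\exp(-\xi^{-4})$ there.

For maximum functions, take $g_j=\max\{\varphi_j,-y_1,-y_2\}$ for $j=0,1$. Their solution sets are again $S_j$, and $g_1$ violates (QGC) at the same points. Let $x^+$ be the projection of $x$ onto $K$. Near $0$, both $\|x-x^+\|$ and $\varphi_0(x^+)$ are $O(g_0(x))$. Hence $g_0$ satisfies (QGC). □

## 4 The criterion in terms of the Lagrangian

For maximum functions, Theorem 2 can be stated without limits. For $u\in S$ let

$$m_u(h)=\max_i\big[f_i(u)+\nabla f_i(u)h+\tfrac12\nabla^2f_i(u)(h,h)\big].$$

Let $\Delta_u(h)$ be the set of probability vectors supported on the indices that attain this maximum.

**Corollary 1** *Let $f$ be given by* (2.1) *and satisfy* (H2). *Then* (EB) *holds if and only if* (SON) *holds and there is a $\kappa>0$ with the following property. For every $\varepsilon>0$ there is a $\delta>0$ such that*

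$$-\varepsilon\|h\|^2\le m_u(h)\le\kappa\|\mathcal L_x(\lambda,u)+\mathcal L_{xx}(\lambda,u)h\|^2+\varepsilon\|h\|^2 \tag{4.1}$$

*whenever $u\in S$, $\|u-\bar x\|\le\delta$, $\|h\|\le\delta$ and $\lambda\in\Delta_u(h)$.*

**Proof** We show that this property is equivalent to (PL). The vectors $\mathcal L_x(\lambda,u)+\mathcal L_{xx}(\lambda,u)h$ with $\lambda\in\Delta_u(h)$ form $\partial m_u(h)$. Increasing $\rho$ if necessary, the functions $M_n=t_n^{-2}m_{u_n}(t_n\cdot)$ are $\rho$-weakly convex. They have the same epi-limits as $f_{u_n,t_n}$. So (4.1) implies (PL), by recovery sequences and Attouch's theorem.

Assume (PL) with constant $\kappa$. Suppose that, for some $\varepsilon$, inequality (4.1) fails at points $u_n\to\bar x$ and $h_n\to0$. Necessarily $h_n\ne0$. Put $t_n=\|h_n\|$ and $e_n=h_n/t_n$. We may assume $e_n\to e$ and $M_n\to F$.

Since $F(e)\ge0$, the left inequality holds for large $n$. So $M_n(e_n)>\kappa\|v_n\|^2+\varepsilon$ for some $v_n\in\partial M_n(e_n)$. By (3.1) with $z=0$, we have $M_n(e_n)\le\|v_n\|+\rho/2$. Thus $v_n$ is bounded, and we may assume $v_n\to v\in\partial F(e)$.

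Using (3.1) with a recovery sequence for $e$, we get $\limsup M_n(e_n)\le F(e)$. Hence $F(e)\ge\kappa\|v\|^2+\varepsilon$, contrary to (PL). □

Condition (4.1) contains no distance function and no projection. It need not be easy to verify: if the $f_i$ are quadratic, $m_u$ is a translate of $f$, and the corollary only removes the terms in $\varepsilon$. The next section shows that independence of the constraint gradients makes the condition on the models finite.

## 5 Problems with constraints

### 5.1 Independent constraints

Consider a nonlinear program with $C^2$ data whose active constraint gradients at $\bar x$ are linearly independent. Let $f$ be its cost plus the indicator of its feasible set. Use the active constraints as part of a $C^2$ coordinate system, and eliminate the equalities. Properties (QGC), (EB) and (SON) are preserved, up to their constants. The problem becomes

$$\text{minimize }\varphi(x)\quad\text{subject to } x_i\ge0,\ i\in I,\qquad\text{with }\bar x=0. \tag{5.1}$$

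As before, $S$ is a closed set of Karush–Kuhn–Tucker (KKT) points on which $\varphi=0$.

For $u\in S$ and $i\in I$, the slack is $u_i$ and the multiplier is $\mu_i(u)=\partial_i\varphi(u)$. The matrix $H=\nabla^2\varphi(0)$ represents the Hessian of the Lagrangian of the original program. Assumptions (H1)–(H3) hold, and $\Phi_u$ equals $\frac12\nabla^2\varphi(u)(h,h)$ on the critical cone and $+\infty$ elsewhere.

**Definition 3** A *profile* is a limit

$$(a,b)=\lim\big(u^n_I/t_n,\ \mu(u^n)/t_n\big)\in[0,\infty]^I\times[0,\infty]^I,$$

where $u^n\in S$, $u^n\to0$ and $t_n\downarrow0$.

A profile satisfies $\min(a_i,b_i)=0$ for all $i\in I$. It divides the coordinates into three sets:

$$A=\{i\in I:b_i=\infty\},\qquad D=\{i\in I:a_i+b_i<\infty\},\qquad E=\{1,\dots,q\}\setminus(A\cup D).$$

We set $b_i=0$ for $i\notin I$, so that $b_E=0$. The profile defines two quadratic programs:

$$Q(h)=\sum_{i\in D}b_ih_i+\tfrac12H(h,h)\quad\text{on }\{h_A=0,\ h_D\ge-a_D\},$$

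$$Q^\infty(y)=\tfrac12H(y,y)\quad\text{on }\{y_A=0,\ y_D\ge0\}.$$

Both functions are $+\infty$ off these sets. Let $X(Q)$ be the set of KKT points of $Q$.

**Definition 4** A profile is *regular* if $Q^\infty\ge0$, the set $X(Q)$ is connected, and every nonzero $y\in Z(Q^\infty)$ is the direction of a half-line contained in $X(Q)$.

For quadratic growth we use the following variant.

**(R)** For every profile, $Q\ge0$, and every nonzero $y\in Z(Q^\infty)$ is the direction of a half-line contained in $Z(Q)$.

Recession conditions of this type are familiar from global error bounds for piecewise affine maps [9].

**Theorem 4** *For problem* (5.1), *with $S$ as above:*

(a) (QGC) *holds if and only if* (SON), (R) *and* (CC) *hold.*

(b) (EB) *holds if and only if* (SON) *holds and every profile is regular.*

*For each partition $(A,D,E)$, regularity is decided by the signs of finitely many linear forms in $(a_D,b_D)$. These forms depend only on $H$ and the partition.*

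In contrast with (UG) and (PL), no uniformity over the models is required.

### 5.2 Proof of Theorem 4

**5.2.1. The limiting models.** The function $Q$ is the sum of $\frac12H(h,h)$ and the functions $g_{a_i,b_i}(h_i)$, $i\in I$. Here $g_{a,b}(s)=bs$ for $s\ge-a$ and $+\infty$ otherwise, while $g_{0,\infty}$ is the indicator of $\{0\}$.

On the compact set of pairs with $\min(a,b)=0$, the map $(a,b)\mapsto g_{a,b}$ is injective and continuous for epi-convergence. The same is therefore true of $(a,b)\mapsto Q$.

By Taylor's formula, $f_{u,t}$ differs from the function associated with $(u_I/t,\mu(u)/t)$ by a term that tends to zero uniformly on bounded sets. Consequently, the limiting models are exactly the functions $Q$ of the profiles, and models converge if and only if their profiles do. We write $D(Q)$ for the set $D$ of the model $Q$.

For $J\subset D$, let $X_J$ be the polyhedron defined by $h_A=0$, $(Hh)_E=0$ and

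$$(a+h)_i\ge0,\ \ (b+Hh)_i=0\quad(i\in J),\qquad (a+h)_i=0,\ \ (b+Hh)_i\ge0\quad(i\in D\setminus J).$$

Let $X_J^\infty$ be the same set with $a_D=b_D=0$. It is the recession cone of $X_J$ whenever $X_J\neq\emptyset$. We have $0\in X(Q)=\bigcup_JX_J$.

The function $Q$ is constant on each $X_J$, because its gradient at points of $X_J$ is orthogonal to differences of such points. If $Q\ge0$, then $Z(Q)$ is the union of the pieces on which $Q=0$. If $Q^\infty\ge0$, then $Z(Q^\infty)=X(Q^\infty)=\bigcup_J X_J^\infty$.

A finite union of polyhedra contains a half-line with direction $y$ if and only if $y$ is in the recession cone of one of its nonempty pieces. So, for a fixed partition, regularity depends only on which intersections $X_J\cap X_{J'}$ are nonempty, the case $J=J'$ included. The set of $(a_D,b_D)$ for which a given intersection is nonempty is a projection of a polyhedral cone, hence is itself a polyhedral cone. This proves the last assertion of the theorem.

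**5.2.2. Three polyhedral facts.** Let $w$ be any point with $w_A=0$ and $w_D=-a_D$. Put $p=(b+Hw)_{D\cup E}$. Then

$$Q(w+y)=Q(w)+p\cdot y_{D\cup E}+Q^\infty(y). \tag{5.2}$$

If $p=0$, we call $w$ a *vertex* of $Q$.

**Lemma 4** *There are constants $\beta_0,L_0>0$, depending only on $H$, such that:*

(a) *if $Q^\infty\ge0$, then $Q^\infty\ge\beta_0\,\mathrm{dist}^2(\cdot,Z(Q^\infty))$;*

(b) *if the profile has the property in* (R), *then $Q^\infty\ge0$ and $\mathrm{dist}(w+y,Z(Q))\le L_0\|p\|$ for all $y\in Z(Q^\infty)$;*

(c) *a regular profile has the property in* (R), *and $Z(Q)=X(Q)$.*

**Proof** (a) The graph of $\partial Q^\infty$ is a finite union of polyhedral cones. By Robinson's theorem [16], its inverse is upper Lipschitz at $0$. By homogeneity, $\mathrm{dist}(y,Z(Q^\infty))\le\kappa\,\mathrm{dist}(0,\partial Q^\infty(y))$ for all $y$. Now argue as in Lemma 2(c). There are only finitely many functions $Q^\infty$.

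(b) We have $Q^\infty(y)=\lim_{s\to\infty}Q(sy)/s^2\ge0$ on the domain of $Q^\infty$. Given $y\in Z(Q^\infty)$, choose $J$ with $y\in X_J^\infty$ and $\emptyset\ne X_J\subset Z(Q)$. The point $w$ violates the system defining $X_J$ by at most $\|p\|$. Hoffman's bound [10], whose constant depends only on the matrix of the system, gives $w'\in X_J$ with $\|w'-w\|\le L_0\|p\|$. Then $w'+y\in X_J\subset Z(Q)$.

(c) Let $y\in Z(Q^\infty)$. Choose $J$ with $y\in X_J^\infty$ and a point $w+y'\in X_J$. Both $y$ and $y'$ are supported in $E\cup J$. On these coordinates, $Hy$ and $p+Hy'$ vanish. Therefore

$$p\cdot y_{D\cup E}=-H(y',y)=0.$$

Together with (a) and (5.2), this gives $Q(w+y)\ge Q(w)-\|p\|s+\beta_0s^2$ for every $y$, where $s=\mathrm{dist}(y,Z(Q^\infty))$. So $Q$ is bounded below.

By the Frank–Wolfe theorem [8], $Q$ attains its minimum, necessarily on $X(Q)$. On this connected set $Q$ is continuous and takes finitely many values. Hence it equals $Q(0)=0$ there. Thus $Q\ge0$ and $Z(Q)=X(Q)$. □

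**5.2.3. Sufficiency in (a).** Assume (SON), (R) and (CC). For $D\subset I$ put

$$\gamma_D(x)=\min_{i\in I\setminus D}\big(|x_i|+|\partial_i\varphi(x)|\big),$$

with $\gamma_I\equiv1$. Then $\mathcal B(\gamma_D)$ consists of the limiting pairs $(Q,\Sigma)$ with $D(Q)\subset D$.

We prove by induction on the cardinality of $D$ that $Z(Q)=\Sigma$ for all these pairs. The case $D=I$ then gives (QGC) by Lemma 2(b). Assume the assertion for all proper subsets of $D$.

*Step 1. If $D(Q)=D$ and $\Sigma$ contains no vertex of $Q$, then $Z(Q)=\Sigma$.*

By (CC), it suffices to show that the closed set $\Sigma$ is open in $Z(Q)$. Suppose instead that points $z_k\in Z(Q)\setminus\Sigma$ converge to some $z\in\Sigma$. The point $z$ is a KKT point but not a vertex. So $(a+z)_i+(b+Hz)_i>0$ for some $i\in D$.

Let $z_k'\in\Sigma$ be nearest to $z_k$, and put $r_k=\|z_k-z'_k\|$. Recentre the pair at $z_k'$ and rescale by $r_k$, as in Lemma 1. On $D$, the new profile is

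$$\big((a+z'_k)/r_k,\ (b+Hz'_k)/r_k\big).$$

A subsequence of these pairs converges to some $(Q',\Sigma')$ with $D(Q')\subset D\setminus\{i\}$. A limit point of $(z_k-z'_k)/r_k$ lies in $Z(Q')$ at distance $1$ from $\Sigma'$. This contradicts the induction hypothesis.

*Step 2. Condition* (UG) *holds on $\mathcal B(\gamma_D)$.*

Suppose not. After rescaling, there are pairs $(Q_k,\Sigma_k)\in\mathcal B(\gamma_D)$ and points $h_k$ with

$$\mathrm{dist}(h_k,Z(Q_k))=1,\qquad Q_k(h_k)\to0.$$

If $\Sigma_k$ contains a vertex of $Q_k$, then $Q_k$ is a translate of $Q_k^\infty$ by (5.2). Lemma 4(a) then gives $Q_k(h_k)\ge\beta_0$. So for large $k$ there is no such vertex. By Step 1 or the induction hypothesis, $Z(Q_k)=\Sigma_k$.

We may therefore recentre at a point of $\Sigma_k$ nearest to $h_k$, so that $\|h_k\|=1$. Passing to a subsequence, we obtain $(Q,\Sigma)\in\mathcal B(\gamma_D)$ and $h=\lim h_k\in Z(Q)$ with $\mathrm{dist}(h,\Sigma)=1$.

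By Step 1 and the induction hypothesis, $D(Q)=D$ and $\Sigma$ contains a vertex $w$ of $Q$. By (5.2), the vector $y=h-w$ lies in $Z(Q^\infty)$.

The profiles $(a^k,b^k)$ of $Q_k$ converge to that of $Q$, and $D(Q_k)\subset D$. So for large $k$ they have the same partition as $Q$, and $Q_k^\infty=Q^\infty$. Let $w^k$ equal $-a^k$ on $D$ and $w$ on the other coordinates. Then $w^k\to w$ and $(b^k+Hw^k)_{D\cup E}\to0$. Lemma 4(b) gives

$$\mathrm{dist}(w^k+y,\Sigma_k)=\mathrm{dist}(w^k+y,Z(Q_k))\to0.$$

Hence $h=w+y\in\Sigma$, a contradiction.

By Step 2, Proposition 2 applies with $\gamma=\gamma_D$. This completes the induction.

**5.2.4. Necessity in (a).** Theorem 1 gives (SON), (CC) and (UG). In particular $Q\ge0$. If $y\in Z(Q^\infty)$, then $Q(sy)=O(s)$ as $s\to\infty$. So (UG) yields $\mathrm{dist}(sy,Z(Q))=O(\sqrt s)$.

It follows that one piece $X_J\subset Z(Q)$ contains points $h_k$ with $h_k/s_k\to y$ and $s_k\to\infty$. Then $y$ is a recession direction of $X_J$, and (R) holds.

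**5.2.5. Proof of (b).** Assume that (SON) holds and all profiles are regular. By Lemma 4(c), condition (R) holds and $Z(Q)=X(Q)$ is connected. So (CC) holds as well. Part (a) gives (QGC), and Lemma 2(d) gives (EB).

Conversely, assume (EB). Then (SON) and (PL) hold by Theorem 2, and (R) holds by part (a). By (PL) and Lemma 3, $X(Q)=Z(Q)$ is connected. Hence every profile is regular. □

### 5.3 The semidefinite case

When the Hessian is semidefinite at $\bar x$, the test can be written in one line. Put

$$W=\{h:\ h_i=0\text{ whenever }\mu_i(0)>0\},\qquad V=\{h\in W:\ H(h,h)=0\}.$$

For $z\in V$, let $I^\pm(z)=\{i\in I:\pm z_i>0\}$. Only finitely many pairs of such sets occur. Consider the following ratio test, in which $\min\emptyset=+\infty$.

**(RT)** There is a $C>0$ such that, for all $z\in V$ and all $u\in S$ near $0$, either $\mu_i(u)=0$ for all $i\in I^+(z)$, or

$$\min_{i\in I^-(z)}u_i\le C\max_{i\in I^+(z)}\mu_i(u).$$

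**Corollary 2** *In problem* (5.1), *suppose that $H$ is positive semidefinite on $W$. Then*
$$\mathrm{(QGC)}\iff\mathrm{(EB)}\iff\mathrm{(SON)}\ \&\ \mathrm{(RT)}.$$

**Proof** Every $Q$ is convex and nonnegative, and

$$X(Q)=Z(Q)=\{h\in V:\ h_D\ge-a_D,\ h_i=0\text{ if }b_i>0\}.$$

So (CC) is automatic, and (R) is equivalent to the regularity of all profiles. Both fail exactly when, for some profile, there are $z\in V$ and $j\in D$ with

$$z_A=0,\qquad z_D\ge0,\qquad z_j>0,\qquad b_j>0. \tag{5.3}$$

Suppose (5.3) holds. Then $a_i=\infty$ on $I^-(z)$, and the maximum of $b_i$ over $I^+(z)$ is finite and positive. So (RT) fails along the sequence generating the profile.

Conversely, suppose that (RT) fails. Then it fails for one $z$ along a sequence $u^n\to0$, with the ratio of the two sides tending to infinity. Put $t_n=\max_{i\in I^+(z)}\mu_i(u^n)$. This is positive, and it tends to zero because $z\in W$. Along a subsequence we get a profile with $a_i=\infty$ on $I^-(z)$ and $\max_{I^+(z)}b_i=1$. It satisfies (5.3). Theorem 4 now gives the result. □

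As an example, take $\varphi=(y_1+y_2-\xi^2)^2+\xi^ky_2$ on $\{y_1,y_2\ge0\}$, with $k\in\{2,4\}$. Then $S=\{(\xi,\xi^2,0)\}$ and $V=\{h_1+h_2=0\}$.

For $\xi\ne0$, the critical cone is $\{h_2=0\}$, and on it $\Phi_u(h)=(h_1-2\xi h_\xi)^2$. At the origin, $\Phi_0(h)=(h_1+h_2)^2$ on $\{h_1,h_2\ge0\}$. So (SON) holds for both values of $k$.

The only nontrivial instance of (RT) is $\xi^2\le C\xi^k$. Thus (QGC) and (EB) both hold for $k=2$ and both fail for $k=4$.

Suppose next that at most one active constraint has zero multiplier at $\bar x$. The critical cone at $\bar x$ is then $W$ or a half-space of $W$, so (SON) makes $H$ semidefinite on $W$. Hence (QGC) and (EB) are equivalent in this case.

Two such constraints suffice to separate them. For the function $\varphi_0$ of §3.5, the points $(\xi,\xi^2,0)$ with $t=\xi^2$ generate the profile $a=(1,0)$, $b=(0,1)$. With $y=a+h_I$, the model is

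$$Q=y_1y_2+(y_1+y_2-1)^2\quad\text{on } y\ge0.$$

Its KKT points are given by $y=(1,0)$, $y=(0,1)$ and $y=(2/5,2/5)$, with $h_\xi$ arbitrary. This set is disconnected, so (EB) fails although (QGC) holds.

### 5.4 Polyhedral constraints

Independence of the constraints is not needed when they are linear. Let $P$ be a convex polyhedron, and let the columns of a matrix $M$ generate $T_P(\bar x)$. For $\varphi\in C^2$ and a closed set $S$ of stationary points of $\varphi$ on $P$ at level $0$, put

$$\psi(y)=\varphi(\bar x+My),\qquad \tilde S=\{y\ge0:\ \bar x+My\in S\}.$$

**Proposition 3** *Near $0$, the set $\tilde S$ consists of KKT points of $\psi$ on the orthant. Each of* (QGC) *and* (EB) *holds for $(\varphi,P,S)$ at $\bar x$ if and only if it holds for $(\psi,\{y\ge0\},\tilde S)$ at $0$. Theorem 4, applied to $\psi$, therefore characterizes both properties.*

**Proof** Near $\bar x$, the set $P$ coincides with the image of the orthant under $\pi(y)=\bar x+My$. By Hoffman's bound there is an $L$ with the following property. For every $y\ge0$ and every $x'$ in this image, some $y'\ge0$ satisfies

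$$\pi(y')=x',\qquad\|y'-y\|\le L\|x'-\pi(y)\|.$$

Hence $\pi$ maps neighbourhoods of $0$ in the orthant onto neighbourhoods of $\bar x$ in $P$. Moreover, $\mathrm{dist}(y,\tilde S)$ and $\mathrm{dist}(\pi(y),S)$ are comparable, with constants $L$ and $\|M\|$.

For the same reason, the slopes $\limsup_{x'\to x}(f(x)-f(x'))_+/\|x-x'\|$ of the two problems at $y$ and at $\pi(y)$ are comparable. For a weakly convex function this slope equals $\mathrm{dist}(0,\partial f(x))$. All the assertions follow. □
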